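# A short proof of the Nemhauser–Park theorem on edge coloring

Claude

*Autonomous unpublished manuscript*

Nemhauser and Park proved that if a 3-regular graph has chromatic index 4, then its fractional edge coloring program, augmented by the odd circuit constraints, has value greater than 3. We give a four-sentence proof in which stars and odd circuits are handled by the same observation. It needs no edge count, perfect matchings or case analysis, and it applies to every loopless graph of chromatic index at least 4. With one further step, it also proves their extension to graphs of maximum degree $k$.

*edge coloring, linear programming, odd circuit constraints*

## 1. Introduction

Let $G=(V,E)$ be a finite graph with at least one edge and no loops. Parallel edges are allowed. A *matching* is a set of edges no two of which share a node, and an *edge coloring* is a partition of $E$ into matchings. The *chromatic index* $\chi(G)$ is the least number of matchings in such a partition. We write $\Delta(G)$ for the maximum degree and $G-M$ for the graph left when the edges of $M$ are deleted.

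Vizing [6] showed that a simple graph has chromatic index $\Delta(G)$ or $\Delta(G)+1$, and Holyer [2] showed that choosing between these values is NP-complete already for 3-regular graphs. Nemhauser and Park [3] approached the problem through a linear program that covers the edges by matchings. Their main result, Theorem 3 of [3], says that in the 3-regular case this program distinguishes chromatic index 3 from 4 once each odd circuit is required to meet matchings of total weight at least 3. For facets and cutting planes in the corresponding formulation of node coloring, see Hansen, Labbé and Schindl [1].

The proof in [3], the only earlier one that we know, is already short. It starts from an optimal solution of value exactly 3 and uses the count $|E|=\frac32|V|$ to show that all matchings of positive weight are perfect. It then deletes one of them and reaches a contradiction in each of two cases, according to the parities of the circuits in the remaining 2-factor.

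We keep from [3] the idea of deleting a matching of positive weight and testing the odd circuit constraints on what remains. Our simplification is that the matching never has to be shown perfect. The reason that it meets every odd circuit also makes it meet every set of three edges at a node, and these two properties yield a 3-coloring at once. Thus the counting step and the cases disappear, and with them the hypothesis of regularity.

Section 2 sets up the linear program and Section 3 gives the two inequalities that we use. In Section 4, we prove the theorem and its extension to maximum degree $k$. The proofs rely on none of the cited results.

## 2. Fractional edge coloring

Give each maximal matching $M_j$ of $G$ a weight $x_j$, and write $1x$ for the total weight. A matching *meets* an edge set or subgraph $F$ if it contains an edge of $F$. Let

$$x[F]=\sum_{\{j:\ M_j \text{ meets } F\}}x_j .$$

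The *fractional edge coloring* problem, see Seymour [4] and Stahl [5], is

$$\text{(LP)}\qquad \min\ 1x \quad\text{subject to}\quad x[\{e\}]\ge 1\ \text{ for all } e\in E,\qquad x\ge 0 .$$

An edge coloring with $k$ colors gives a feasible solution of value $k$: extend each color class to a maximal matching, and let $x_j$ count the classes extended to $M_j$.

## 3. Valid inequalities

A *$k$-star* is a set of $k$ edges incident to one node. A matching contains at most one edge of a star, so adding the constraints of (LP) for these $k$ edges gives

$$x[S]\ge k\qquad\text{for every $k$-star } S. \tag{1}$$

This is the familiar reason why (LP) has value at least $\Delta(G)$, as in Proposition 1 of [3].

The *odd circuit constraints* of [3] are

$$x[C]\ge 3\qquad\text{for every odd circuit } C. \tag{2}$$

They hold for each solution obtained from an edge coloring, because an odd circuit receives at least three colors. Denote by (ALP) the program (LP) together with (2), and by $\chi_{\mathrm{ALP}}(G)$ its value. The program is feasible and bounded below, so this value is attained, and $\chi_{\mathrm{ALP}}(G)\le\chi(G)$.

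## 4. Sufficiency of the odd circuit constraints

The following statement contains Theorem 3 of [3], which is the case where $G$ is 3-regular and $\chi(G)=4$.

**Theorem 1.** *If $\chi(G)\ge 4$, then $\chi_{\mathrm{ALP}}(G)>3$.*

**Proof.** Suppose that $x$ is feasible for (ALP) with $1x\le 3$, and let $M$ be a matching of positive weight. The other matchings have total weight less than 3, so $M$ meets every 3-star by (1) and every odd circuit by (2). Hence $G-M$ has maximum degree at most 2 and no odd circuit, that is, its components are paths and even circuits. Coloring these alternately with two colors and giving $M$ a third shows that $\chi(G)\le 3$. □

Since $\chi_{\mathrm{ALP}}(G)\le\chi(G)$, it follows that $G$ can be edge colored with three colors if and only if $\chi_{\mathrm{ALP}}(G)\le 3$.

The argument also shows that the separation procedure of [3] needs neither a regular graph nor an optimal solution. Let $x$ be feasible for (LP), and suppose that $1x-x_j<3$ for some $j$. By (1), $G-M_j$ has maximum degree at most 2. If it has no odd circuit, we obtain a 3-coloring of $G$. Otherwise each of its odd circuits $C$ has $x[C]\le 1x-x_j<3$ and so violates (2).

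For general maximum degree, Nemhauser and Park consider the family $\mathscr G_{k-1}$ of graphs having maximum degree $k-1$ and chromatic index $k$, and the constraints

$$x[H]\ge k\qquad\text{for every subgraph } H\in\mathscr G_{k-1}\text{ of } G. \tag{3}$$

Denote by $(\mathrm{ALP}_k)$ the program (LP) together with (3), and by $\chi_{\mathrm{ALP}_k}(G)$ its value, which is again attained. The next result contains Theorem 4 of [3]. That theorem is stated there without a separate proof, by reference to the 3-regular case. The counting step does not carry over literally, since the graph may be irregular and have no perfect matching. Inequality (1) applies unchanged.

**Theorem 2.** *If $\Delta(G)=k$ and $\chi(G)\ge k+1$, then $\chi_{\mathrm{ALP}_k}(G)>k$.*

**Proof.** Suppose that $x$ is feasible for $(\mathrm{ALP}_k)$ with $1x\le k$, and let $M$ be a matching of positive weight. The other matchings have total weight less than $k$, so $M$ meets every $k$-star by (1) and every subgraph in $\mathscr G_{k-1}$ by (3). Hence $G-M$ has no $k$-star and no subgraph in $\mathscr G_{k-1}$.

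A node of degree $k$ in $G$ leaves a $(k-1)$-star in $G-M$. Starting from this star, add the other edges of $G-M$ one at a time. Every graph along the way has maximum degree $k-1$, so none has chromatic index $k$. The chromatic index starts at $k-1$ and increases by at most one at each step, so it stays at $k-1$. Giving $M$ one more color shows that $\chi(G)\le k$. □
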